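\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\qed}{\hfill$\square$\par\medskip}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{One inequality for dual subgradient algorithms\\ with accuracy certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cox, Juditsky and Nemirovski showed how to maximize a nonsmooth concave function with a Fenchel-type representation over a domain given by a Linear Optimization oracle. They apply to the dual problem one of three methods with accuracy certificates: Mirror Descent, a level method with full memory, or a level method with restricted memory.

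We give a short common proof of the three efficiency estimates. We add up the strong convexity inequality along the path of search points and read the resulting Riemann sum in two ways: term by term for the restricted memory method, and summed by parts for the other two. The algorithms and the assumptions are unchanged. We obtain the constants announced in the original paper, two of which are smaller than its proofs deliver.
\end{abstract}

\section{Introduction}
\paragraph{Motivation and background.}
Let $X$ and $Y$ be nonempty compact convex subsets of Euclidean spaces $E_x$ and $E_y$, and let $F(x,y)=\langle x,Ay+a\rangle+\psi(y)$, with $\psi$ convex and Lipschitz continuous. Consider the problems
\begin{align}
\Opt(P)&=\max_{x\in X}f_*(x),& f_*(x)&=\min_{y\in Y}F(x,y),\tag{$P$}\\
\Opt(D)&=\min_{y\in Y}f(y),& f(y)&=\max_{x\in X}F(x,y).\tag{$D$}
\end{align}
Suppose that $X$ is accessible only through a Linear Optimization (LO) oracle, whereas $Y$ carries a proximal setup $(\|\cdot\|,\omega)$ of $\omega$-diameter $\Omega$. Cox, Juditsky and Nemirovski \cite{CJN} solve $(P)$ by running a first order method on $(D)$ and averaging the answers of the LO oracle with the weights of an \emph{accuracy certificate} \cite{NOR}. They treat Mirror Descent (MD), the Mirror Descent Level method (MDL), and the Non-Euclidean Restricted Memory Level method (NERML).

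Their main result consists of Propositions 2.1 and 3.1--3.3 of \cite{CJN} and the complexity bounds stated after them. We collect it in one theorem, whose terms are defined in Sections \ref{sec:paths} and \ref{sec:methods}.

\begin{theorem}\label{main}
Let $g:Y\to E_y$ be any vector field with $\|g(\cdot)\|_*\le L$. Let $\epsilon>0$ and $\gamma,\theta\in(0,1)$, and put
\[
M=\Omega^2L^2/\epsilon^2,\qquad q=\gamma+(1-\gamma)\theta .
\]
Then MD, MDL and NERML (with any memory $m\ge1$) find a certificate of resolution at most $\epsilon$ within, respectively,
\[
\lceil M\rceil,\qquad
1+\frac{M}{\gamma^4(1-\gamma^2)},\qquad
\max\left\{1,\ \frac{(1+\gamma^2)M}{\gamma^2(1-q^2)}\right\}
\]
steps.\footnote{The maximum with $1$ is left implicit in \cite[Proposition 3.3]{CJN}. It matters only when $\epsilon>\Omega L$, where the method may still make one step.} When $g$ is the subgradient field of $f$ supplied by the LO oracle, the certificate yields $\widehat x\in X$ and $\widehat y\in Y$ with $f(\widehat y)-f_*(\widehat x)\le\epsilon$.
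\end{theorem}

The proofs of such estimates known to us follow two separate lines.
\begin{itemize}
\item For MD \cite{NYu,BT} and MDL, one tracks the Bregman distance from the search point to a fixed point, using the three-point inequality of Chen and Teboulle \cite{CT}. For MDL, \cite{CJN} quotes a version of this inequality with Lagrange multipliers. Following Lemar\'echal, Nemirovskii and Nesterov \cite{LNN}, it takes the fixed point in the intersection of the level sets of a phase. The same type of argument is used for a method with one cut in the recent paper \cite{KDPT}.
\item For NERML, due to Ben-Tal and Nemirovski \cite{BN}, and for its descendants \cite{Lan,CLOZ}, one tracks the growth of $\omega$. To secure this growth, \cite{CJN} maintains a sequence of localizer sets and shows by induction that each is nonempty and has the current search point as its $\omega$-minimizer. Level methods with bounded memory were studied earlier by Kiwiel \cite{Kiwiel}. Projecting a fixed center goes back to Haugazeau \cite{Hau}; see \cite{Comb} for the Euclidean geometry of both kinds of projection scheme.
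\end{itemize}
Recent work on certificates, such as \cite{BL,Gladin}, concerns other algorithms. We know of no later proof of Theorem \ref{main}.

\paragraph{Contents of this paper.}
We derive all three estimates from one inequality about an arbitrary finite path in $Y$. Its proof is a single telescoping sum and involves no algorithm. Each method then needs only a substitution into the optimality condition that defines its step. Bregman distances, the three-point inequality and the induction on localizers all drop out.

The shorter argument also gives more. For NERML, the proof in \cite[Section A.2]{CJN} ends with $1+2\gamma^2$ in place of the announced $1+\gamma^2$. For MDL, the proof in \cite[Section A.1]{CJN} gives the bound (28) of that paper, which has an extra factor $2$ compared with its bound (29). We prove the smaller constant in both cases.

Section \ref{sec:paths} introduces certificates and the path inequality. Section \ref{sec:methods} describes the three methods and proves Theorem \ref{main}. The appendix verifies two standard properties of proximal setups. The only theorems quoted are the minimax theorem and the Lagrange multiplier theorem, which are already needed to define the level methods.

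\section{Accuracy certificates and paths}\label{sec:paths}
\subsection{Situation}\label{sec:situation}
Fix a norm $\|\cdot\|$ on $E_y$, with conjugate norm $\|\cdot\|_*$, and a field $g:Y\to E_y$ with $\|g(\cdot)\|_*\le L$. To avoid trivialities, assume that $L>0$ and that $Y$ is not a single point. Evaluating $g$ at a \emph{search point} $z\in Y$ gives the \emph{cut}
\[
h_z(y)=\langle g(z),z-y\rangle .
\]
A \emph{certificate} is a convex combination $h=\sum_\tau\lambda_\tau h_{y_\tau}$ of cuts, with known weights. Its \emph{resolution} is $\max_Yh$.

To solve $(P)$, we call the LO oracle to get $x(y)\in X$ with $F(x(y),y)\ge f(y)-\delta$, where $\delta=0$ if the oracle is exact. We take for $g(y)$ the subgradient $A^*x(y)+\psi'(y)$ of $F(x(y),\cdot)$ at $y$. The following fact and its proof come from \cite{NOR,CJN}; see also \cite{Nes}.

\begin{proposition}\label{recover}
For this field and any certificate $h=\sum_\tau\lambda_\tau h_{y_\tau}$, the points $\widehat x=\sum_\tau\lambda_\tau x(y_\tau)\in X$ and $\widehat y=\sum_\tau\lambda_\tau y_\tau\in Y$ satisfy
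\[
f(\widehat y)-f_*(\widehat x)\le\max_Yh+\delta .
\]
\end{proposition}
\textbf{Proof.} For $y\in Y$,
\[
h_{y_\tau}(y)\ge F(x(y_\tau),y_\tau)-F(x(y_\tau),y)\ge f(y_\tau)-\delta-F(x(y_\tau),y).
\]
Since $f$ is convex and $F(\cdot,y)$ is concave, averaging gives $h(y)\ge f(\widehat y)-\delta-F(\widehat x,y)$. Now maximize over $y$. \qed

As $f_*(\widehat x)\le\Opt(P)\le\Opt(D)\le f(\widehat y)$, this bounds the sum of the errors of $\widehat x$ and $\widehat y$.

\subsection{Proximal setup and bundles}
Let $\omega$ be continuous and convex on $Y$, and let $\omega'$ be a continuous selection of its subgradients on $Y^o=\{y\in Y:\partial\omega(y)\ne\emptyset\}$ such that
\[
\langle\omega'(y)-\omega'(z),y-z\rangle\ge\|y-z\|^2\qquad(y,z\in Y^o).
\]
Put $y_\omega=\argmin_Y\omega$ and $\Omega=\sqrt{2(\max_Y\omega-\min_Y\omega)}$.

A \emph{bundle} $B$ is a finite family of certificates. Its \emph{level sets} and its \emph{value} are
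\[
U(B,\ell)=\{y\in Y: h(y)\ge\ell\ \ \forall h\in B\},\qquad v(B)=\max_{y\in Y}\min_{h\in B}h(y).
\]
For $B\neq\emptyset$, the minimax theorem \cite[Corollary 37.3.2]{Rock} gives $v(B)=\min_{h\in\conv B}\max_Yh$. Thus some convex combination of the members of $B$ is a certificate of resolution $v(B)$. We call it an \emph{optimal combination}.

The next lemma is standard: it is the integrated form of strong convexity together with the Karush--Kuhn--Tucker conditions. It is proved in the appendix.

\begin{lemma}\label{basic}
{\rm(i)} For $z\in Y^o$ and $y\in Y$,
\begin{equation}\label{SC}
\langle\omega'(z),y-z\rangle+\tfrac12\|y-z\|^2\le\omega(y)-\omega(z).
\end{equation}
{\rm(ii)} Let $B=\emptyset$ or $v(B)>\ell$, let $p\in E_y$, and let $z$ minimize $\omega-\langle p,\cdot\rangle$ over $U(B,\ell)$. Then $z\in Y^o$, and there are multipliers $\mu_h\ge0$ with
\begin{equation}\label{KKT}
\langle\omega'(z)-p,y-z\rangle\ge\sum_{h\in B}\mu_h[h(y)-\ell]\qquad\forall y\in Y.
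\end{equation}
In particular, $\langle\omega'(y_\omega),y-y_\omega\rangle\ge0$ for all $y\in Y$.
\end{lemma}
Putting $y=z$ in (\ref{KKT}) gives complementary slackness, so these are exactly the multipliers used in \cite{CJN}.

\subsection{Main observation}
A \emph{path} is a sequence $z_0=y_\omega,z_1,\dots,z_k$ in $Y$ whose points, except possibly the last, lie in $Y^o$. Its \emph{Riemann sum} can be written in two ways:
\begin{align}
R&:=\sum_{i=0}^{k-1}\langle\omega'(z_i),z_{i+1}-z_i\rangle\label{direct}\\
&\phantom{:}=\langle\omega'(y_\omega),z_k-y_\omega\rangle+\sum_{i=1}^{k-1}\langle\omega'(z_i)-\omega'(z_{i-1}),z_k-z_i\rangle.\label{parts}
\end{align}
The second form is summation by parts, and its first term is nonnegative by Lemma \ref{basic}.

\begin{proposition}\label{path}
Every path satisfies
\begin{equation}\label{key}
R+\frac12\sum_{i=0}^{k-1}\|z_{i+1}-z_i\|^2\le\frac12\Omega^2 .
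\end{equation}
Consequently, if $R\ge0$ and $h_{z_i}(z_{i+1})\ge\ell\ge0$ for $n$ values of $i$, then
\begin{equation}\label{edges}
n\ell^2\le\Omega^2L^2 .
\end{equation}
\end{proposition}
\textbf{Proof.} Add up (\ref{SC}) over the edges of the path. The right-hand sides telescope to $\omega(z_k)-\omega(y_\omega)\le\Omega^2/2$. For (\ref{edges}), note that $h_{z_i}(z_{i+1})\le L\|z_{i+1}-z_i\|$. \qed

\paragraph{Discussion.}
The sum (\ref{direct}) is familiar from Rockafellar's theory of cyclic monotonicity \cite[Section 24]{Rock}. It is what the two lines of proof in the introduction have in common. With $R$ in the form (\ref{direct}), inequality (\ref{key}) expresses the growth of $\omega$ used in \cite{BN,CJN,Lan}. With $R$ in the form (\ref{parts}), the same inequality gives what is usually obtained by telescoping three-point inequalities, so that second calculation is unnecessary.

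The remaining ingredients below are classical \cite{LNN,BN} and also appear in \cite{CJN}. They are the lower bound on the length of a level step, the common point of the level sets, and a geometric series over phases.

\section{Efficiency of the methods with certificates}\label{sec:methods}
\subsection{Paths and certificates, I: Mirror Descent}
\subsubsection{Construction}
Given stepsizes $\alpha_\tau>0$, MD starts at $y_1=y_\omega$ and computes
\[
g_\tau=g(y_\tau),\qquad y_{\tau+1}=\argmin_{y\in Y}\left[\omega(y)-\langle\omega'(y_\tau)-\alpha_\tau g_\tau,y\rangle\right].
\]
After $t$ steps its certificate is $h^t=\sum_{\tau\le t}\alpha_\tau h_{y_\tau}/\sum_{\tau\le t}\alpha_\tau$.

\subsubsection{Efficiency estimate}
\begin{proposition}\label{MD}
For every $t\geq1$,
\[
\max_Yh^t\le\frac{\Omega^2+\sum_{\tau\le t}\alpha_\tau^2\|g_\tau\|_*^2}{2\sum_{\tau\le t}\alpha_\tau}.
\]
For $\alpha_\tau=\Omega/(\sqrt t\,\|g_\tau\|_*)$ the right-hand side is at most $\Omega L/\sqrt t$.\footnote{If some $g_\tau$ vanishes, we stop and output $h_{y_\tau}$, whose resolution is $0$.}
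\end{proposition}
\textbf{Proof.} For $u\in Y$, take the path $y_1,\dots,y_{t+1},u$. By (\ref{parts}) and by (\ref{KKT}) with $B=\emptyset$, we have $R\ge\sum_\tau\alpha_\tau\langle g_\tau,y_{\tau+1}-u\rangle$. Hence
\[
\sum_\tau\alpha_\tau h_{y_\tau}(u)\le R+\sum_\tau\alpha_\tau\langle g_\tau,y_\tau-y_{\tau+1}\rangle
\le R+\frac12\sum_\tau\|y_{\tau+1}-y_\tau\|^2+\frac12\sum_\tau\alpha_\tau^2\|g_\tau\|_*^2,
\]
and (\ref{key}) gives the bound. With the stated stepsizes, its numerator is $2\Omega^2$ and its denominator is at least $2\Omega\sqrt t/L$. \qed

\subsection{Paths and certificates, II: the level method with full memory}
\subsubsection{Preliminaries}
Both level methods run in \emph{phases}. Phase $s$ has a \emph{gap} $\Delta_s$, and $\Delta_{s+1}\le\rho\Delta_s$ for a fixed $\rho\in(0,1)$. Suppose that an initial segment of the run has $n_s$ steps in phase $s=1,\dots,S$, where $n_s\Delta_s^2\le K$ and $\Delta_S>\epsilon$. Since $\epsilon<\rho^{S-s}\Delta_s$,
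\begin{equation}\label{count}
\epsilon^2\sum_{s=1}^Sn_s\le\sum_{s=1}^S\rho^{2(S-s)}n_s\Delta_s^2\le\frac{K}{1-\rho^2}.
\end{equation}
A bound valid for all initial segments also proves termination, so it remains to find $K$.

\subsubsection{Construction}
MDL starts with $y_1=y_\omega$, $B_0=\emptyset$ and $\Delta=+\infty$. Step $t$ is as follows.
\begin{enumerate}
\item Form $B_t^+=B_{t-1}\cup\{h_{y_t}\}$. Find $\epsilon_t=v(B_t^+)$ and an optimal combination. If $\epsilon_t\le\epsilon$, output this combination and stop.
\item If $\epsilon_t\le\gamma\Delta$, the step opens a new phase with gap $\Delta:=\epsilon_t$. In that case put $\widehat y_t=y_\omega$, and let $B_t$ consist of $h_{y_\omega}$ and the cuts of positive weight in the optimal combination. Otherwise put $\widehat y_t=y_t$ and $B_t=B_t^+$.
\item Let $y_{t+1}$ minimize $\omega-\langle\omega'(\widehat y_t),\cdot\rangle$ over $U(B_t,\gamma\epsilon_t)$.
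\end{enumerate}
The cut $h_{y_\omega}$ is never dropped, so $B_t\subset B_t^+$. Also, $\conv B_t$ contains the optimal combination. Thus $v(B_t)=\epsilon_t>\gamma\epsilon_t$, and Lemma \ref{basic} applies to item 3.

\subsubsection{Efficiency estimate}
\begin{proposition}\label{MDL}
MDL stops within $1+M/[\gamma^4(1-\gamma^2)]$ steps.
\end{proposition}
\textbf{Proof.} Consider the first $n$ nonterminal steps of a phase with gap $\Delta$. Let $r$ be the last of them, and let $z_1,\dots,z_n$ be the points they produce. Bundles only grow during a phase, so $\gamma\Delta<\epsilon_t\le\Delta$ at each of these steps. Let $u$ attain the maximum defining $v(B_r)$. Then $u$ lies in all $n$ level sets, because
\[
h(u)\ge\epsilon_r>\gamma\Delta\ge\gamma\epsilon_t\qquad\text{for }h\in B_t\subset B_r .
\]
Take the path $y_\omega,z_1,\dots,z_n,u$. By (\ref{KKT}) with $z=z_i$, $p=\omega'(z_{i-1})$ and $y=u$, every term of (\ref{parts}) is nonnegative, so $R\ge0$. Since $h_{\widehat y_t}\in B_t$, each of the first $n$ edges has $h_{z_i}(z_{i+1})\ge\gamma^2\Delta$. By (\ref{edges}), $n\Delta^2\le\gamma^{-4}\Omega^2L^2$. Apply (\ref{count}) with $\rho=\gamma$ and add the terminal step. \qed

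\begin{remark}{\rm
The constant can be lowered further. All levels exceed $\gamma\epsilon$, so by (\ref{edges}) the last phase has at most $M/\gamma^2$ nonterminal steps. The earlier gaps exceed $\epsilon/\gamma$, so (\ref{count}) applies to the earlier phases with $\epsilon/\gamma$ in place of $\epsilon$. Thus MDL stops within $1+(2-\gamma^2)M/[\gamma^2(1-\gamma^2)]$ steps.}
\end{remark}

\subsection{Paths and certificates, III: the level method with restricted memory}
\subsubsection{Construction}
The first gap of NERML is $\Delta_1=\max_Yh_{y_\omega}$. If $\Delta_1=0$, the method outputs $h_{y_\omega}$. A phase with gap $\Delta>0$ uses the level $\ell=\gamma\Delta$. It starts at $z=y_\omega$ with a bundle $B$ of any $m$ certificates formed from the cuts seen so far, repetitions allowed.\footnote{In \cite{CJN} this bundle must also satisfy $v(B)>\ell$, a restriction we do not need. As in \cite{CJN}, we count the steps of the phases. The initialization uses only $g(y_\omega)$, which the first step needs anyway.} A step is as follows.
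\begin{enumerate}
\item Form $B^+=B\cup\{h_z\}$. If $v(B^+)\le\epsilon$, output an optimal combination and stop.
\item If $v(B^+)<q\Delta$, end the phase. The next phase has gap $v(B^+)$.
\item Otherwise $v(B^+)\ge q\Delta>\ell$. Replace $z$ by the minimizer of $\omega$ over $U(B^+,\ell)$, and take multipliers $\mu_h$, $h\in B^+$, satisfying (\ref{KKT}) with $p=0$. The new bundle $B$ consists of the \emph{aggregate} $\sum_h\mu_hh/\sum_h\mu_h$ and any $m-1$ members of $B^+$. If all multipliers vanish, it consists of any $m$ members of $B^+$.
\end{enumerate}

\subsubsection{Efficiency estimate}
\begin{proposition}\label{NERML}
NERML stops within $\max\{1,(1+\gamma^2)M/[\gamma^2(1-q^2)]\}$ steps.
\end{proposition}
\textbf{Proof.} If $\Delta_1\le\epsilon$, the method stops by its first step. Otherwise all gaps exceed $\epsilon$. Take as the path the search points $z_0,\dots,z_{n-1}$ of the first $n$ steps of a phase with gap $\Delta$. For $0\le i\le n-2$, condition (\ref{KKT}) at $z_i$ gives
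\[
\langle\omega'(z_i),z_{i+1}-z_i\rangle\ge\sum_h\mu_h[h(z_{i+1})-\ell]\ge0 .
\]
Indeed, the sum is zero if $i=0$ or if all multipliers vanish, and otherwise the aggregate is among the constraints defining $z_{i+1}$. So every term of (\ref{direct}) is nonnegative. The cut $h_{z_i}$ is also among these constraints, and (\ref{edges}) gives $(n-1)\gamma^2\Delta^2\le\Omega^2L^2$.

For the one-edge path from $y_\omega$ to a maximizer of $h_{y_\omega}$, (\ref{edges}) gives $\Delta^2\le\Delta_1^2\le\Omega^2L^2$. Hence $n\Delta^2\le(1+\gamma^{-2})\Omega^2L^2$. Apply (\ref{count}) with $\rho=q$. \qed

\paragraph{Solving $(P)$ and $(D)$.}
By their stopping rules, MDL and NERML output certificates of resolution at most $\epsilon$, and Propositions \ref{MDL} and \ref{NERML} bound their numbers of steps. MD produces such a certificate by Proposition \ref{MD} with $t=\lceil M\rceil$. For the field of Section \ref{sec:situation}, Proposition \ref{recover} converts each certificate into a feasible pair with $f(\widehat y)-f_*(\widehat x)\le\epsilon+\delta$. The case $\delta=0$ completes the proof of Theorem \ref{main}. The case $\delta>0$ is the extension to inexact LO oracles given in \cite{CJN}.

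\appendix
\section{Appendix: Proof of Lemma \ref{basic}}
Let $z\in Y^o$ and let $y$ lie in the relative interior $\ri Y$. Since $\ri Y\subset Y^o$, the segment $z_s=z+s(y-z)$, $0\le s\le1$, lies in $Y^o$. The convex function $\varphi(s)=\omega(z_s)$ has the continuous selection of subgradients $\langle\omega'(z_s),y-z\rangle$, which is therefore its derivative on $[0,1]$. The assumption on $\omega'$ gives $\varphi'(s)\ge\varphi'(0)+s\|y-z\|^2$, and integration yields (\ref{SC}).

If $z$ minimizes $\omega-\langle p,\cdot\rangle$ over $Y$, then $p\in\partial\omega(z)$, so $z\in Y^o$. Minimality along the segment gives $\varphi'(0)\ge\langle p,y-z\rangle$, which is (\ref{KKT}) for $B=\emptyset$. Both inequalities extend from $y\in\ri Y$ to $y\in Y$ by continuity.

Now let $B\ne\emptyset$ and $v(B)>\ell$. Then the affine constraints $h\ge\ell$ all hold strictly at some point of $\ri Y$. Under this Slater condition, the Lagrange multiplier theorem \cite[Theorems 28.1 and 28.2]{Rock} provides $\mu_h\ge0$ such that $\mu_h[h(z)-\ell]=0$ and $z$ minimizes $\omega-\langle p,\cdot\rangle-\sum_h\mu_hh$ over $Y$. Apply the case $B=\emptyset$ with $p+\sum_h\mu_h\nabla h$ in place of $p$. We get $z\in Y^o$ and, for $y\in Y$,
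\[
\langle\omega'(z)-p,y-z\rangle\ge\sum_h\mu_h[h(y)-h(z)]=\sum_h\mu_h[h(y)-\ell].
\]
\qed

\end{document}
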